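# Exponential Sensitivity and Small Divisors for Markov Perfect Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric continuous-time game with $N+1$ players, finitely many states and strongly convex costs has a unique Markov perfect equilibrium, which Picard iteration computes. We ask how accurate the best responses must be when $N$ is large. For data bounded uniformly in $N$, an absolute accuracy $e^{-CN}$ always suffices. We show that this order cannot be improved. For two-state exit games with quadratic effort cost, no thermal noise, and a terminal cost with a single zero that is not too flat, we find the critical exponent exactly and classify all large-population limits. For long horizons and suitable $N$ the exponent is positive, and exponentially small errors then move the computed strategy by an amount of order one in $L^1$. The same mechanism can prevent the exact equilibria from converging as $N\to\infty$. If the horizon is long and the terminal cost is $\kappa(r-\theta)^2$, where $r$ is the fraction of players who have not left and $0<\theta<1$, they converge if and only if $\theta$ is not exponentially well approximable by rationals. For $\theta=1/2$, even and odd $N$ select different mean-field equilibria.

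## 1 Introduction

We consider symmetric games in which $N+1$ players control their jump rates on a finite state space. Gomes, Mohr and Souza [11] showed that the Nash system of such a game is an ordinary differential equation with a unique solution. Following [13], we call it the *Nash-Lasry-Lions (NLL) equation*. The *Markov perfect equilibrium* (MPE) is therefore unique, even when the limiting mean-field game (MFG) has several equilibria. Höfer, Laurière, Soner and Yan [13] proved that Picard and weighted Picard iterations of the best response converge to the MPE, and that errors in the best responses do not accumulate. Their constants depend on $N$. They also report an experiment with $N=500$ in which a direct solver misplaces the jump of the value function, while twelve Picard iterations place it correctly.

This raises a question about the equilibrium itself: *how small must the errors be, as a function of $N$, for the computed strategy to be macroscopically correct?*

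A Grönwall argument shows that errors of size $e^{-CN}$ are harmless. One might expect this bound to be wasteful, since the two-state NLL equation resembles a monotone scheme with mesh $1/N$, and such schemes are usually stable uniformly in the mesh. We show that the exponential order is the right one.

Our example is the first two-state model of [13] with a different terminal cost. Players may leave state $0$ at a quadratic effort cost. Those who stay pay $G(r)$ at the final time, where $r$ is the fraction of the others who have also stayed. If $G$ vanishes at a point of the grid $\frac1N\mathbb Z$, nobody moves at that point, and a run is stopped there. If $G$ equals $e^{-cN}$ at that point, the incentive to leave grows backward in time at a rate of order $N$. The obstacle then disappears after a time of order one, which depends on $c$.

The grid itself perturbs the game, so the exact equilibria feel the distance from the zero of $G$ to $\frac1N\mathbb Z$. Take $G(r)=6(2r-1)^2$ and horizon $10$, and let all players start in state $0$. The fraction that stays tends to about $55\%$ along even $N$ and to about $0.1\%$ along odd $N$. Along even $N$, adding $e^{-N/3}$ to $G$ changes the first outcome into the second.

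For a fixed number of players, related iterations for diffusion games are analyzed in [1]. As $N\to\infty$, finite-state equilibria converge when the master equation has a smooth solution [3, 9]. Beyond that regime, Cecchin, Dai Pra, Fischer and Pelino [7] and Bayraktar and Zhang [4] studied two-state models that are symmetric under exchange of the states. Selection theorems for potential diffusion games are proved in [8] and, for open-loop equilibria of submodular games, by Daudin, Jackson and Seeger [10], who emphasize the general question of whether unique finite-player equilibria have a limit at all. The multiple limits found in [6, 18] arise in games that already have many equilibria for finite $N$. We know of no earlier published example with fixed smooth data in which the unique MPE is exponentially sensitive in this macroscopic sense, or in which its convergence is an arithmetic property.

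The closest model is the Poisson race of Nutz and Zhang [19]. It has no deadline and its equilibria converge, but the ratios $2j/(2j+1)$ and the square-root variable used below already appear there. Our NLL equation turns out to be the non-conservative upwind scheme for Burgers' equation on a non-uniform grid. On a uniform grid this scheme is of Henkin–Polterovich type [12] and is linearized by a discrete Cole–Hopf transform [17]. It is also well known that such schemes alter shock speeds [15]. Our variational formula adapts the method of Hopf [14] and Lax [16] to a grid on which this linearization is no longer exact. The arithmetic exponent that we meet is familiar from the almost Mathieu operator [2].

Our contributions are the following.

- Theorem 3.1 bounds the amplification of errors by $e^{O(N)}$ for all games with strongly convex costs and uniformly bounded data. This is the elementary half of the answer.
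- Theorem 3.2 gives the exact critical exponent for exit games satisfying Assumption 2.2. Above it, arbitrary errors are harmless. Below it, a constant error changes the macroscopic limit.
- Theorem 3.3 classifies the limits of these games under all vanishing perturbations of the terminal cost. The limit is determined by the *product* of the terminal costs over the grid.
- Corollary 3.4 deduces, for long horizons, a Diophantine criterion for convergence when the zero has finite order. It also gives a smooth cost for which convergence fails wherever the zero is placed.

Section 2 describes the games and Section 3 states the results. Section 4 identifies the limits, Section 5 contains the error analysis, and Section 6 treats examples.

**Notation.** The state space $\mathcal X$ has $d$ elements. We write $\Sigma_N$ for the probability vectors on $\mathcal X$ with entries in $\frac1N\mathbb Z$, and set $e_{i,k}:=(e_i-e_k)/N$, where $e_i$ is the $i$-th unit vector. The norm $|\cdot|_\infty$ is the maximum over states and components, and $\|\cdot\|_\infty$ is also a maximum over time. The distance from $y$ to $\mathbb Z$ is $\langle y\rangle$, and $\log0=-\infty$. The horizon $T$ is fixed, and $L^1:=L^1((0,T)\times(0,1))$. Constants do not depend on $N$.

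## 2 Finite-player game

### 2.1 Best responses and the equilibrium

We use the setting of [13]. A player in state $i$, who sees the distribution $\mu\in\Sigma_N$ of the others and chooses $a\in\mathbb R_+^{d-1}$, jumps to $j\ne i$ at rate $\lambda^0_j(i,\mu)+\lambda^1_j(i,\mu)a_j$. The running cost is $\ell(i,\mu,a)$ and the terminal cost is $g(i,\mu)$.

**Assumption 2.1.** *The functions $\lambda^0,\lambda^1,\ell,g$ are non-negative, and $\ell$ is continuous and strongly convex in $a$. The modulus of convexity and the upper bounds on $\lambda^1$, $\ell(\cdot,\cdot,0)$ and $g$ are independent of $N$.*

Let $\mathscr A$ be the set of feedback controls $[0,T]\times\mathcal X\times\Sigma_N\to\mathbb R_+^{d-1}$ that are Lipschitz in time. If the other players use $\beta\in\mathscr A$, the value $v^\beta$ of a tagged player solves

$$
-\frac{d}{dt}v^\beta(t,i,\mu)=H\big(i,\mu,\Delta_iv^\beta(t,\cdot,\mu)\big)+\mathscr L^\beta v^\beta(t,i,\mu),\qquad v^\beta(T)=g. \tag{2.1}
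$$

Here $\Delta_i\varphi=(\varphi(j)-\varphi(i))_{j\ne i}$, and

$$
H(i,\mu,p)=\min_{a\in\mathbb R_+^{d-1}}\Big\{\ell(i,\mu,a)+\sum_{j\neq i}\big(\lambda^0_j(i,\mu)+\lambda^1_j(i,\mu)a_j\big)p_j\Big\},
$$

$$
\mathscr L^\beta\varphi(t,i,\mu)=\sum_{j\ne k}N\mu_k\,\big(\lambda^0_j+\lambda^1_j\beta_j(t,\cdot)\big)(k,\mu+e_{i,k})\,\big[\varphi(t,i,\mu+e_{j,k})-\varphi(t,i,\mu)\big].
$$

The best response $\alpha^*(\beta)\in\mathscr A$ is the minimizer in $H$ at $p=\Delta_iv^\beta$. By [11, Theorem 6], the map $\alpha^*$ has exactly one fixed point $\alpha$, the MPE.

We use three standard facts; for the first two see [13, Lemmas 2.3 and 4.1]. The minimizer in $H$ is Lipschitz in $p$, uniformly in $N$. The zero control gives $0\le v^\beta\le c_v$, with $c_v$ independent of $N$ and $\beta$. Finally, (2.1) is a cooperative system, so it satisfies the comparison principle.

### 2.2 The exit game

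The *exit game* with terminal costs $G_0,\dots,G_N\ge0$ is given by

$$
\mathcal X=\{0,1\},\quad\lambda^0\equiv0,\quad\lambda^1\equiv1,\quad\ell=\tfrac12a^2,\quad g(0,\mu)=G_{N\mu_0},\quad g(1,\mu)=0 .
$$

In state $1$ the value and the best response vanish. In state $0$ the best response equals the value. Let $\tau=T-t$ be the remaining time and $m=N\mu_0$ the number of other players in state $0$. Then (2.1) for $w_m(\tau)=v^\beta(t,0,\mu)$ reads

$$
\dot w_m=\mathcal F^\beta_m(w):=-\tfrac12w_m^2+m\,b_m(w_{m-1}-w_m)+(N-m)\,b'_m(w_{m+1}-w_m), \tag{2.2}
$$

with $w_m(0)=G_m$, $b_m(\tau)=\beta(t,0,\mu)$ and $b'_m(\tau)=\beta(t,1,\mu+e_{0,1})$. The NLL equation is therefore

$$
\dot z_m=Q_m(z):=-\tfrac12z_m^2+m\,z_m(z_{m-1}-z_m),\qquad z_m(0)=G_m,\qquad0\le m\le N. \tag{2.3}
$$

Its solution exists for all $\tau\ge0$ and satisfies $0\le z_m\le\max_jG_j$. It is both the equilibrium value and the equilibrium exit rate. We set $Z_N(\tau,r):=z_{\lfloor Nr\rfloor}(\tau)$.

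The costs $G_m$ will approximate a function $G$ of the following kind.

**Assumption 2.2.** *The function $G:[0,1]\to\mathbb R_+$ is continuous and has exactly one zero $\theta$, which lies in $(0,1)$. There is a non-increasing integrable function $\omega:(0,1)\to\mathbb R_+$ such that $-\log G(r)\le\omega(|r-\theta|)$ for $r\ne\theta$.*

Examples are $\kappa(r-\theta)^2$ and $\exp(-|r-\theta|^{-1/2})$.

### 2.3 Mean-field equilibria

Suppose that a continuum of players expects the fraction $s$ to be in state $0$ at time $T$. The optimal exit rate with remaining time $\tau$ is then $G(s)/(1+\frac\tau2G(s))$. Integrating it shows that the MFG equilibria from the current fraction $r$ correspond to the solutions $s$ of

$$
r=s\,\big(1+\tfrac\tau2G(s)\big)^2. \tag{2.4}
$$

We define a one-parameter family of selections among these solutions. Put $x_*:=\sqrt\theta$ and $f(\xi):=\frac12\xi\,G(\xi^2)$. For $\tau>0$, $0\le y\le x\le1$ and $c\in[0,\infty]$, let

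$$
B(\tau,x,y):=\int_y^x\log\frac{\tau f(\xi)}{\xi-y}\,d\xi,\qquad B^c(\tau,x,y):=B(\tau,x,y)-\frac c{2x_*}\mathbf 1_{\{y<x_*<x\}},
$$

$$
A^c(\tau,x):=\max_{0\le y\le x}B^c(\tau,x,y). \tag{2.5}
$$

We call $c$ the *toll* for crossing $\theta$. The maximum is attained because $B$ is continuous and $B^c$ is upper semicontinuous in $y$. Let $S^c(\tau,r)$ be the square of the smallest maximizer at $x=\sqrt r$, and set

$$
U^c:=\frac{G(S^c)}{1+\frac\tau2G(S^c)},\qquad c_*:=2x_*\max_{0\le y\le x_*}B(T,x_*,y)\in[0,\infty).
$$

The choice $y=0$ gives $c_*\ge2x_*\int_0^{x_*}\log\big(\frac T2G(\xi^2)\big)d\xi$. Hence $c_*>0$ for all large $T$. For $G(r)=\kappa(r-\theta)^2$ this lower bound equals $2\theta\,(\log(8\kappa\theta^2T)-4)$.

The next lemma is proved in Subsection 4.2.

**Lemma 2.3.** *Let Assumption 2.2 hold, and let $c\in[0,\infty]$, $0<\tau\le T$, $r\in(0,1]\setminus\{\theta\}$ and $x=\sqrt r$.*

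1. *Every maximizer $y$ in (2.5) lies in $(0,x)\setminus\{x_*\}$, and $s=y^2$ solves (2.4). For fixed $\tau$, the maximizer is unique for all but countably many $r$.*
2. *If $c\ge c_*$, then $S^c=S^\infty$, and $S^c(\tau,r)>\theta$ whenever $r>\theta$. If $c<c_*$, there is $\delta>0$ such that $S^c(T,r)<\theta-\delta$ for $\theta<r<\theta+\delta$.*
3. *We have $\lim_{r\downarrow\theta}\int_0^TU^c(\tau,r)\,d\tau=(c_*-c)^+/\theta$. In particular, the functions $U^c$, $0\le c\le c_*$, are pairwise distinct in $L^1$.*

## 3 Picard-type iterations with errors

Fix $\rho\in[0,1)$ and $\hat\beta^{(0)}\in\mathscr A$. The corrupted iteration is

$$
\hat\beta^{(n)}=\rho\,\hat\beta^{(n-1)}+(1-\rho)\big(\alpha^*(\hat\beta^{(n-1)})+\varepsilon^{(n)}\big)^+,\qquad n\ge1, \tag{3.1}
$$

where the errors $\varepsilon^{(n)}$ are Lipschitz in time. For non-negative errors this is the scheme of [13, Section 5]; the positive part allows errors of either sign. We write $\beta^{(n)}$ for the exact iteration from the same initial control. The *limiting error* is

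$$
\mathcal E_N(\varepsilon):=\sup\ \limsup_{n\to\infty}\|\hat\beta^{(n)}-\alpha\|_\infty ,
$$

where the supremum runs over $\rho$, $\hat\beta^{(0)}$ and all errors with $\sup_n\|\varepsilon^{(n)}\|_\infty\le\varepsilon$.

**Theorem 3.1.** *Under Assumption 2.1 there is a constant $K$ such that, if $\sup_n\|\varepsilon^{(n)}\|_\infty\le\varepsilon$, then*

$$
\|\hat\beta^{(n)}-\alpha\|_\infty\le e^{2KNT}\Big[\Big(\frac{1+\rho}2\Big)^n\|\hat\beta^{(0)}-\alpha\|_\infty+2\varepsilon\Big], \tag{3.2}
$$

$$
\|\hat\beta^{(n)}-\beta^{(n)}\|_\infty\le\varepsilon\sum_{k<n}\frac{(KNT)^k}{k!}. \tag{3.3}
$$

*In particular, $\mathcal E_N(\varepsilon)\le2e^{2KNT}\varepsilon$.*

Our main result shows that the exponential dependence on $N$ is real, and it identifies the exponent for exit games. Let $m_N^*$ be an integer nearest to $N\theta$, and put

$$
\bar c_N:=-\frac1N\log G(m^*_N/N).
$$

**Theorem 3.2.** *Consider the exit game with $G_m=G(m/N)$, where $G$ satisfies Assumption 2.2. Let $N\to\infty$ along a sequence for which $\bar c_N\to\bar c\in[0,\infty]$, and set $c_\sharp:=\min\{\bar c,c_*\}$. Then $Z_N\to U^{c_\sharp}$ in $L^1$, and the following hold.*

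1. *If $c>c_\sharp$, then $\mathcal E_N(e^{-cN})\le e^{-(c-c_\sharp)N+o(N)}$.*
2. *Let $0<c<c_\sharp$, and let every $\varepsilon^{(n)}$ equal $e^{-cN}$ in state $0$ and zero in state $1$. For any $\rho$ and $\hat\beta^{(0)}$, the controls $\hat\beta^{(n)}$ converge uniformly as $n\to\infty$. As $N\to\infty$, the exit rates of their limits converge in $L^1$ to $U^c\ne U^{c_\sharp}$. The exact equilibria for the terminal cost $G+e^{-cN}$ also converge to $U^c$.*

If $N\theta$ is an integer along the sequence, then $c_\sharp=c_*$. In that case the best responses must be known to $(c_*/\log 10+o(1))N$ decimal places, and this many suffice.

Theorem 3.2 relies on a description of all possible limits.

**Theorem 3.3.** *Let $G$ satisfy Assumption 2.2. Consider exit games with terminal costs $G^N_m\ge0$ such that $\max_m|G^N_m-G(m/N)|\to0$, and define*

$$
c_N:=\int_0^1\log G(r)\,dr-\frac1N\sum_{m=0}^N\log G^N_m .
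$$

*Then $\liminf c_N\ge0$. Along any sequence for which $c_N\to c\in[0,\infty]$, the following hold.*

1. *$Z_N\to U^c$ in $L^1$.*
2. *Let $0<\tau\le T$ and $m_N/N\to r\in(0,1]\setminus\{\theta\}$, and suppose that the maximizer in (2.5) at $(\tau,\sqrt r)$ is unique. Then $z_{m_N}(\tau)\to U^c(\tau,r)$. If equilibrium play starts at time $T-\tau$ with $m_N+1$ players in state $0$, then the fraction in state $0$ at time $T$ converges in probability to $S^c(\tau,r)$.*

*Consequently, the whole sequence $(Z_N)$ converges in $L^1$ if and only if $\min\{c_N,c_*\}$ converges.*

Without any perturbation, the criterion becomes arithmetic.

**Corollary 3.4.** *Let $G$ satisfy Assumption 2.2, let $G_m=G(m/N)$, and let $T$ be so large that $c_*>0$.*

1. *Suppose that $G(r)/|r-\theta|^q$ lies between two positive constants for some $q>0$. Then $(Z_N)$ converges in $L^1$ if and only if*
$$
\lim_{N\to\infty}\frac1N\log\frac1{\langle N\theta\rangle}=0 .
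$$
*This condition holds for almost every $\theta$. It fails for all rational $\theta$ and on a dense $G_\delta$ set.*
2. *For the $C^\infty$ cost $G(r)=\exp(-|r-\theta|^{-1/2})$, the sequence $(Z_N)$ does not converge in $L^1$, whatever $\theta$ is. If $\theta$ is irrational and $\liminf N\langle N\theta\rangle=0$, as it is for almost every $\theta$, then every $U^c$ is a limit point.*

**Remark 3.5.** By (3.3), the first $o(N)$ iterations amplify errors by only $e^{o(N)}$. A short Picard run therefore hides the sensitivity in Theorem 3.2, which belongs to the equilibrium and not to a particular solver.

Our lower bound uses the zero of $G$ and the absence of thermal noise. If $\min G>0$, the amplification is polynomial in $N$, by Proposition 5.2. The model behind [13, Figure 3] has thermal noise and is not an exit game, and we do not claim that the present mechanism explains that figure.

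## 4 Large-population limits

We first prove estimates for fixed $N$, then study the variational problem (2.5), and finally pass to the limit.

### 4.1 Estimates

In this subsection the costs $G_m\ge0$ are arbitrary. Define the grid

$$
x_{-1}:=0,\qquad x_m:=\prod_{j=m+1}^N\frac{2j}{2j+1},\qquad h_m:=x_m-x_{m-1},\qquad 0\le m\le N,
$$

and put $h_{N+1}:=1/(2N+2)$. Then

$$
(m+\tfrac12)h_m=\tfrac12x_m=(m+1)h_{m+1},\qquad0\le m\le N, \tag{4.1}
$$

so $h_m$ is decreasing. Multiplying the inequalities $\frac{2j-1}{2j+1}\le(\frac{2j}{2j+1})^2\le\frac j{j+1}$ gives

$$
\frac{2k+1}{2m+1}\le\Big(\frac{x_k}{x_m}\Big)^2\le\frac{k+1}{m+1},\qquad0\le k\le m\le N. \tag{4.2}
$$

In particular, $|x_m^2-m/N|\le1/N$ and $(2N+1)^{-1}\le h_m\le h_0\le(N+1)^{-1/2}$ for $0\le m\le N$.

Set $u_m:=\frac12x_mz_m$ and $A_m(\tau):=\int_0^\tau u_m$, with $u_{-1}=A_{-1}=0$. By (4.1),

$$
\frac{u_{m-1}-u_m}{h_m}=m\,z_{m-1}-(m+\tfrac12)z_m .
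$$

Thus (2.3) becomes the upwind scheme $\dot u_m=u_m(u_{m-1}-u_m)/h_m$. Integrating twice,

$$
z_m=G_m\,e^{(A_{m-1}-A_m)/h_m},\qquad e^{A_m(\tau)/h_m}=1+\frac{u_m(0)}{h_m}\int_0^\tau e^{A_{m-1}(\sigma)/h_m}\,d\sigma. \tag{4.3}
$$

Our first estimate is of Bénilan–Crandall type [5].

**Lemma 4.1.** *Each $A_m$ is a convex function of $\log\tau$, and $(u_m-u_{m-1})/h_m\le1/\tau$.*

*Proof.* By (4.3),

$$
e^{A_m(e^\sigma)/h_m}=1+\frac{u_m(0)}{h_m}\int_0^1\exp\Big(\sigma+\frac{A_{m-1}(qe^\sigma)}{h_m}\Big)dq .
$$

Sums and integrals of log-convex functions are log-convex, so the first claim follows by induction. It says that $\tau u_m$ is non-decreasing, that is, $u_m\big(1+\tau(u_{m-1}-u_m)/h_m\big)\ge0$. This gives the second claim when $u_m>0$. When $u_m=0$ the claim is trivial. ∎

The discrete counterpart of $B$ is

$$
B_{k,m}(\tau):=\sum_{j=k+1}^mh_j\log\frac{\tau\,u_j(0)}{x_j-x_k}\in[-\infty,\infty),\qquad-1\le k\le m,
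$$

with $B_{m,m}=0$. For $k<m$ we have $B_{k,m-1}(\sigma)=B_{k,m-1}(\tau)+(x_{m-1}-x_k)\log(\sigma/\tau)$. Integrating a power of $\sigma$ therefore gives

$$
e^{B_{k,m}(\tau)/h_m}=\frac{u_m(0)}{h_m}\int_0^\tau e^{B_{k,m-1}(\sigma)/h_m}\,d\sigma. \tag{4.4}
$$

The following formula is the main tool of the paper. Its error does not depend on the costs or on $\tau$.

**Proposition 4.2.** *For all $0\le m\le N$ and $\tau>0$,*

$$
0\le A_m(\tau)-\max_{-1\le k\le m}B_{k,m}(\tau)\le\frac2{\sqrt{N+1}} .
$$

*Proof.* We have $A_k\ge0=B_{k,k}$. Comparing (4.3) with (4.4) then gives $A_m\ge B_{k,m}$ by induction on $m\ge k$.

For the upper bound, let $R_m:=\sum_{j=1}^m(h_{j-1}-h_j)\log(j+1)$. We claim that

$$
e^{A_m/h_m}\le e^{R_m/h_m}\sum_{k=-1}^me^{B_{k,m}/h_m}. \tag{4.5}
$$

For $m=0$ this is an equality. Assume it for $m-1$, and raise it to the power $p=h_{m-1}/h_m>1$. The sum has $m+1$ terms, and $(\sum a_k)^p\le(m+1)^{p-1}\sum a_k^p$. Hence

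$$
e^{A_{m-1}/h_m}\le e^{R_m/h_m}\sum_{k=-1}^{m-1}e^{B_{k,m-1}/h_m}.
$$

Inserting this into (4.3) and using (4.4) proves (4.5).

Summation by parts now yields

$$
A_m-\max_kB_{k,m}\le R_m+h_m\log(m+2)=\sum_{j=0}^mh_j\log\frac{j+2}{j+1}\le\sum_{j=0}^m\frac{h_j}{j+1}.
$$

By (4.1), $h_j/(j+1)=2(h_j-h_{j+1})$. The last sum is therefore at most $2h_0$. ∎

Under equilibrium play, let $M_t+1$ be the number of players in state $0$. The process $M$ jumps from $m$ to $m-1$ at rate $(m+1)z_m=u_m/h_{m+1}$. It ends near a maximizing index.

**Lemma 4.3.** *For $-1\le k\le m\le N$ and $0<\tau\le T$,*

$$
\mathbb P(M_T=k\mid M_{T-\tau}=m)\le2\sqrt{N+1}\,\exp\Big(-\sqrt{N+1}\,\big(A_m(\tau)-B_{k,m}(\tau)\big)\Big).
$$

*Proof.* Fix $k$ and denote the probability by $P_m(\tau)$. If $G_j=0$ for some $k<j\le m$, then $P_m=0$, so we assume the contrary. We have $P_k=e^{-A_k/h_{k+1}}$ and, for $j>k$,

$$
\dot P_j=\frac{u_j}{h_{j+1}}(P_{j-1}-P_j),\qquad P_j(0)=0 .
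$$

Put $D_j:=B_{k,j}-A_j\le0$ and $Y_j:=e^{D_j/h_0}$. For $j>k$ write $\delta:=D_{j-1}-D_j$. Differentiating (4.3) and (4.4) gives $\dot D_j=u_j(e^{\delta/h_j}-1)$. The function $h\mapsto h(e^{\delta/h}-1)$ is non-increasing, and $h_j\le h_0$. Hence

$$
\dot Y_j=\frac{u_j}{h_0}Y_j(e^{\delta/h_j}-1)\ge\frac{u_j}{h_j}Y_j(e^{\delta/h_0}-1)=\frac{u_j}{h_j}(Y_{j-1}-Y_j).
$$

The functions $\tilde Y_j:=Y_jh_{k+1}/h_{j+1}$ thus satisfy

$$
\frac{d}{d\tau}\tilde Y_j\ge\frac{u_j}{h_{j+1}}\Big(\tilde Y_{j-1}-\frac{h_{j+1}}{h_j}\tilde Y_j\Big)\ge\frac{u_j}{h_{j+1}}(\tilde Y_{j-1}-\tilde Y_j).
$$

Since $\tilde Y_k=e^{-A_k/h_0}\ge P_k$, induction on $j$ gives $P_m\le\tilde Y_m$. Finally, $h_{k+1}/h_{m+1}\le(2N+2)h_0\le2\sqrt{N+1}$ and $1/h_0\ge\sqrt{N+1}$. ∎

### 4.2 The variational problem

*Proof of Lemma 2.3.*

*Step 1.* For $y\in(0,x)\setminus\{x_*\}$,

$$
\partial_yB(\tau,x,y)=\log\frac{x-y}{\tau f(y)}. \tag{4.6}
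$$

This tends to $+\infty$ as $y\downarrow0$, and also as $y\downarrow x_*$ when $x>x_*$. It tends to $-\infty$ as $y\uparrow x$. So none of $0,x_*,x$ is a maximizer, and every maximizer satisfies $x=y+\tau f(y)$. Squaring gives (2.4).

Let $x<x'$ lie on the same side of $x_*$, so that the toll term depends only on $y$. The difference

$$
B(\tau,x',y)-B(\tau,x,y)=\int_x^{x'}\log\frac{\tau f(\xi)}{\xi-y}\,d\xi
$$

is strictly increasing in $y\in[0,x]$. Hence no maximizer for $x'$ is smaller than a maximizer for $x$. The open intervals spanned by the maximizers at different points are therefore disjoint, and only countably many are non-empty.

*Step 2.* The function $B^c$ is affine in $\log\tau$ with slope $x-y$. Thus $A^c$ is convex in $\log\tau$, and its right and left derivatives are the values of $x-y$ at the smallest and largest maximizer. By Step 1,

$$
\partial_\tau^+A^c(\tau,x)=\frac{x-\sqrt{S^c}}\tau=\frac x2\,U^c(\tau,r). \tag{4.7}
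$$

Also $B\le(x-y)\log\frac{e\tau\max f}{x-y}\le\tau\max f$, so $A^c(0+,x)=0$. It follows that $\int_0^TU^c\,d\tau=2A^c(T,x)/x$. By continuity of $B$,

$$
\lim_{x\downarrow x_*}A^c(T,x)=\frac{(c_*-c)^+}{2x_*}.
$$

This proves part 3. If $c<c_*$, the limit is positive, whereas $B(T,x,y)\to0$ as $x,y\to x_*$. The maximizers therefore stay below $x_*$ by a fixed amount, which is the second claim of part 2.

*Step 3.* For $y<x_*<x$ and $\tau\le T$, splitting the integral at $x_*$ gives

$$
B(\tau,x,y)<B(\tau,x_*,y)+B(\tau,x,x_*)\le\frac{c_*}{2x_*}+B(\tau,x,x_*).
$$

If $c\ge c_*$, no such $y$ is a maximizer. This is the first claim of part 2. ∎

### 4.3 Convergence proof

*Proof of Theorem 3.3.* The logarithms $\log G^N_m$ are bounded above, so Fatou's lemma gives $\liminf c_N\ge0$. Assume now that $c_N\to c$.

*Step 1.* Let $k_N\le m_N$ satisfy $x_{k_N}\to y$ and $x_{m_N}\to x$. We claim that

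$$
\limsup B_{k_N,m_N}(\tau)\le B^c(\tau,x,y),\qquad\text{with convergence to }B^c\text{ if }x,y\ne x_*. \tag{4.8}
$$

The summand of $B_{k,m}$ is $h_j[\log(\tau x_j/2)-\log(x_j-x_k)+\log G^N_j]$. The first two terms give Riemann sums of monotone integrable functions, taken at right endpoints with mesh at most $h_0\to0$. They converge to the corresponding integrals.

The third term gives the integral of the step function equal to $\log G^N_j$ on $(x_{j-1},x_j]$. This function is bounded above and converges to $\log G(\xi^2)$ uniformly away from $x_*$. So we have convergence when $x_*\notin[y,x]$. When $x_*\in\{y,x\}$, Fatou's lemma gives the upper bound.

Suppose finally that $y<x_*<x$. For small $\delta$, let $I_\delta:=\{j:|j/N-\theta|\le\delta\}$. Uniform convergence outside $I_\delta$ and the definition of $c_N$ give

$$
\frac1N\sum_{j\in I_\delta}\log G^N_j\longrightarrow\int_{\theta-\delta}^{\theta+\delta}\log G\,dr-c .
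$$

For large $N$ all these terms are negative. Moreover $Nh_j=\frac1{2x_*}+O(\delta)+o(1)$ on $I_\delta$, by (4.1) and (4.2). Letting $N\to\infty$ and then $\delta\to0$, the contribution of $I_\delta$ tends to $-c/(2x_*)$. This proves (4.8).

*Step 2.* Let $m_N/N\to r\notin\{0,\theta\}$ and $x=\sqrt r$. For every $\tau>0$,

$$
A_{m_N}(\tau)\to A^c(\tau,x).
$$

Indeed, by Proposition 4.2 we may replace $A_{m_N}$ by $\max_kB_{k,m_N}$. The upper bound follows from (4.8) and compactness. For the lower bound, choose $x_{k_N}$ tending to a maximizer, which differs from $x_*$ by Step 1 of Subsection 4.2.

By Lemma 4.1 these functions are convex in $\log\tau$. Their derivatives therefore converge wherever the limit is differentiable, in particular when the maximizer is unique. By (4.7), this means that $z_{m_N}(\tau)\to U^c(\tau,r)$. Lemma 2.3(1) and dominated convergence give $Z_N\to U^c$ in $L^1$.

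*Step 3.* Let $y^*$ be the unique maximizer and let $\delta>0$. By (4.8) and compactness, there is $\delta'>0$ such that, for large $N$,

$$
A_{m_N}(\tau)-B_{k,m_N}(\tau)\ge\delta'\quad\text{whenever }|x_k-y^*|\ge\delta .
$$

Summing the bound of Lemma 4.3 over these $k$ shows that $x_{M_T}\to y^*$ in probability. Hence $M_T/N\to S^c(\tau,r)$ in probability.

Finally, every subsequence of $(c_N)$ has a limit point in $[0,\infty]$. By Lemma 2.3, $U^c=U^{c'}$ in $L^1$ if and only if $\min\{c,c_*\}=\min\{c',c_*\}$. This gives the convergence criterion. ∎

For constant perturbations, a single grid point determines the toll.

**Lemma 4.4.** *Let Assumption 2.2 hold. If $G^N_m=G(m/N)+\eta_N$ with $0\le\eta_N\to0$, then*

$$
c_N=-\frac1N\log\big(G(m^*_N/N)+\eta_N\big)+o(1).
$$

*Proof.* Outside $I_\delta$ the Riemann sums converge. On either side of $\theta$, the grid points other than $m^*_N/N$ are at distances at least $\frac1{2N},\frac3{2N},\dots$ from $\theta$. For small $\delta$ and large $N$, monotonicity of $\omega$ therefore gives

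$$
\frac1N\sum_{m\in I_\delta\setminus\{m_N^*\}}|\log G^N_m|\le4\int_0^\delta\omega .
$$

Let $\delta\to0$. ∎

## 5 Error analysis

### 5.1 General games

**Lemma 5.1.** *Under Assumption 2.1 there is $K>0$ such that, for all $\beta,\tilde\beta\in\mathscr A$,*

$$
|\alpha^*(\beta)(t)-\alpha^*(\tilde\beta)(t)|_\infty\le KN\int_t^T|\beta(s)-\tilde\beta(s)|_\infty\,ds .
$$

*Proof.* With $c_1:=(d-1)c_v\max\lambda^1$, we have $|(\mathscr L^\beta-\mathscr L^{\tilde\beta})v^\beta(t)|_\infty\le c_1N|\beta(t)-\tilde\beta(t)|_\infty$. So the functions $v^\beta\pm c_1N\int_t^T|\beta-\tilde\beta|_\infty\,ds$ are a supersolution and a subsolution of (2.1) for $\tilde\beta$. Comparison and the Lipschitz continuity of the minimizer complete the proof. ∎

*Proof of Theorem 3.1.* By Lemma 5.1, $\alpha^*$ is a $\frac12$-contraction for the norm $\|\psi\|_*:=\max_te^{-2KN(T-t)}|\psi(t)|_\infty$. Consider two sequences (3.1), with errors $\varepsilon^{(n)}$ and $\tilde\varepsilon^{(n)}$. Their distances $d_n$ in this norm satisfy

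$$
d_n\le\frac{1+\rho}2\,d_{n-1}+(1-\rho)\,\|\varepsilon^{(n)}-\tilde\varepsilon^{(n)}\|_\infty. \tag{5.1}
$$

Taking the second sequence identically equal to $\alpha$ gives (3.2).

Next, $\delta_n(t):=|\hat\beta^{(n)}(t)-\beta^{(n)}(t)|_\infty$ satisfies $\delta_0=0$ and

$$
\delta_n(t)\le\rho\,\delta_{n-1}(t)+(1-\rho)\Big(\varepsilon+KN\int_t^T\delta_{n-1}\,ds\Big).
$$

By induction, $\delta_n(t)\le\varepsilon\sum_{k<n}(KN(T-t))^k/k!$, which is (3.3). ∎

By (5.1), two sequences with the same errors approach each other as $n\to\infty$. We may therefore choose the initial control freely in what follows.

### 5.2 Exit games

For exit games, the amplification is bounded, up to a polynomial factor, by

$$
\Lambda_N:=\max_{0\le m\le N}\ \max_{0\le\tau\le T}\ e^{(A_{m-1}(\tau)-A_m(\tau))/h_m}\ \ge1 .
$$

If all $G_m$ are positive, then $\Lambda_N\le\max_mG_m/\min_mG_m$ by (4.3).

**Proposition 5.2.** *Let $0\le G_m\le L$, where $L\ge1$. There is $C=C(L,T)$ such that*

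$$
\mathcal E_N(\varepsilon)\le CN^6\Lambda_N\,\varepsilon
$$

*whenever the right-hand side is at most $1/(N+1)$.*

*Proof.* Put $\nu(\tau):=\min\{1/\tau,(N+1)L\}$, so that $\exp\int_0^T\nu\le CN$. By Lemma 4.1,

$$
m(z_m-z_{m-1})\le(m+\tfrac12)z_m-m\,z_{m-1}\le\nu. \tag{5.2}
$$

Let $E_m\ge0$ solve the linear system

$$
\dot E_m=m\,z_mE_{m-1}+\big(m\,z_{m-1}-(2m+1)z_m+2\nu+2\big)E_m+4LN\varepsilon,\qquad E_m(0)=0 .
$$

We first bound $E$ and then show that it confines the iterates.

*Step 1.* Set $\eta:=1/((N+1)\Lambda_N)$ and $\zeta_m:=(G_m+\eta)e^{(A_{m-1}-A_m)/h_m}$. By (4.3) and (5.2),

$$
z_m\le\zeta_m\le z_m+\frac1{N+1},\qquad\zeta_m\ge\frac1{CN^2\Lambda_N},\qquad\dot\zeta_m=\big(m\,z_{m-1}-(m+\tfrac12)z_m\big)\zeta_m .
$$

Hence $F_m:=E_m/\zeta_m$ satisfies

$$
\begin{aligned}
\dot F_m&=m\frac{z_m}{\zeta_m}E_{m-1}-(m+\tfrac12)z_mF_m+(2\nu+2)F_m+\frac{4LN\varepsilon}{\zeta_m}\\
&\le m\,E_{m-1}-(m+\tfrac12)E_m+(2\nu+3)F_m+CN^3\Lambda_N\varepsilon .
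\end{aligned}
$$

Multiply by $h_m$ and sum over $m$. By (4.1), the first two terms telescope to $-\frac12E_N\le0$. Thus $\Psi:=\sum_mh_mF_m$ satisfies $\dot\Psi\le(2\nu+3)\Psi+CN^3\Lambda_N\varepsilon$. Grönwall's inequality gives $\Psi\le CN^5\Lambda_N\varepsilon$. Therefore

$$
E_m\le(L+1)(2N+1)\Psi\le CN^6\Lambda_N\varepsilon,
$$

and by hypothesis $E_m\le1/(N+1)$.

*Step 2.* Let $\mathcal K$ be the convex set of $\beta\in\mathscr A$ whose rates out of state $1$ are at most $\varepsilon$ and whose exit rates satisfy $|b_m-z_m|\le E_m+\varepsilon$. It contains $\alpha$. For $\beta\in\mathcal K$, subtracting (2.3) from (2.2) gives

$$
\begin{aligned}
\pm\big(\mathcal F^\beta_m(z\pm E)-\dot z_m\big)\le{}&m\,z_mE_{m-1}-(m+1)z_mE_m+\tfrac12E_m^2\\
&+m(E_m+\varepsilon)\big(|z_{m-1}-z_m|+|E_{m-1}-E_m|\big)+N(L+1)\varepsilon .
\end{aligned}
$$

We have $\frac12E_m^2\le E_m$ and $m|E_{m-1}-E_m|\le1$. In the term multiplied by $E_m$ we use $m|z_{m-1}-z_m|\le m(z_{m-1}-z_m)+2\nu$, which follows from (5.2). In the term multiplied by $\varepsilon$ we use $m|z_{m-1}-z_m|\le NL$. The right-hand side is then at most $\dot E_m$.

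So $z+E$ is a supersolution and $z-E$ a subsolution of (2.2). It follows that $\alpha^*(\beta)$ is within $E_m$ of $z_m$ in state $0$, and it vanishes in state $1$. Hence $(\alpha^*(\beta)+\varepsilon^{(n)})^+\in\mathcal K$. The iteration (3.1) started at $\alpha$ never leaves $\mathcal K$, and (5.1) gives $\mathcal E_N(\varepsilon)\le\max E+\varepsilon$. ∎

*Proof of Theorem 3.2.* By Lemma 4.4, $c_N\to\bar c$. Theorem 3.3 and Lemma 2.3 give $Z_N\to U^{\bar c}=U^{c_\sharp}$.

*Step 1.* We bound $\Lambda_N$. For $m\ne m^*_N$, (4.3) gives

$$
e^{(A_{m-1}-A_m)/h_m}=\frac{z_m}{G_m}\le(\max G)\,e^{\omega(1/(2N))}=e^{o(N)},
$$

since $\omega$ is monotone and integrable. For $m=m^*_N$, the same quantity is at most

$$
\min\big\{(\max G)\,e^{N\bar c_N},\ e^{A_{m-1}(T)/h_m}\big\}.
$$

Here $Nh_m\to1/(2x_*)$. Proposition 4.2 and (4.8) with $x=x_*$ give $\limsup A_{m-1}(T)\le c_*/(2x_*)$. Thus $\Lambda_N\le e^{c_\sharp N+o(N)}$, and part 1 follows from Proposition 5.2.

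*Step 2.* Let $0<c<c_\sharp$ and $\varepsilon=e^{-cN}$. Let $\tilde z$ solve (2.3) with terminal costs $G(m/N)+\varepsilon$. By Lemma 4.4 the toll of this game tends to $\min\{c,\bar c\}=c$. Its equilibria therefore converge to $U^c$, which differs from $U^{c_\sharp}$ by Lemma 2.3(3).

*Step 3.* Let $w\ge0$ solve

$$
\dot w_m=-\tfrac12w_m^2+m(w_m+\varepsilon)(w_{m-1}-w_m),\qquad w_m(0)=G(m/N).
$$

Consider the control equal to $b_m:=w_m+\varepsilon$ in state $0$ and to zero in state $1$. By (2.2), it is a fixed point of (3.1) with the prescribed errors. By (5.1), every sequence with these errors converges to it.

Now $b(0)=\tilde z(0)$ and $\dot b=Q(b)+\varepsilon b-\frac12\varepsilon^2$. Since $b\ge\varepsilon$, we get $Q(b)\le\dot b\le Q(b)+\varepsilon b$. The field $Q$ is cooperative on the non-negative orthant and homogeneous of degree two. Comparison therefore yields

$$
\tilde z_m(\tau)\le b_m(\tau)\le e^{\varepsilon\tau}\,\tilde z_m\Big(\frac{e^{\varepsilon\tau}-1}\varepsilon\Big).
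$$

As $|Q(\tilde z)|_\infty\le CN$, we conclude that $\|b-\tilde z\|_\infty\le CN\varepsilon\to0$. With Step 2, this proves part 2. ∎

**Remark 5.3.** The control in Step 3 exceeds its own best response by $\varepsilon$. As the cost is quadratic, no player can gain more than $T\varepsilon^2/2$ by deviating from it, from any time and state. An exponentially accurate approximate equilibrium, in the sense of [13, Section 5], can thus be macroscopically far from the unique exact one. Likewise, the constant $\tilde c$ of [13, Theorem 5.1], which multiplies squared errors, must be at least $e^{2c_\sharp N-o(N)}$ in these games when $c_\sharp>0$.

## 6 Examples

### 6.1 Dependence on the arithmetic of the zero

*Proof of Corollary 3.4.* By Theorem 3.3 and Lemma 4.4, $(Z_N)$ converges if and only if $\min\{\bar c_N,c_*\}$ does. Since $\langle N\theta\rangle+\langle(N+1)\theta\rangle\ge\langle\theta\rangle>0$, there is a subsequence along which $\langle N\theta\rangle$ stays away from zero. In both parts $\bar c_N\to0$ along it. As $c_*>0$, convergence of $(Z_N)$ is equivalent to $\bar c_N\to0$.

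In part 1,

$$
\bar c_N=\frac qN\log\frac1{\langle N\theta\rangle}+o(1),
$$

which gives the criterion. By the Borel–Cantelli lemma, almost every $\theta$ satisfies $\langle N\theta\rangle\ge N^{-2}$ for all large $N$. The set of $\theta$ with $\langle N\theta\rangle<e^{-N}$ infinitely often is a $G_\delta$ set that contains the rationals.

In part 2, $\bar c_N=(N\langle N\theta\rangle)^{-1/2}$. Dirichlet's theorem gives $\bar c_N\ge1$ infinitely often, so there is no convergence. Suppose that $0<\delta_N:=N\langle N\theta\rangle\to0$ along a subsequence, and fix $c\in(0,\infty)$. Put $j:=\lceil1/(c\sqrt{\delta_N})\rceil$. Then $j\langle N\theta\rangle\to0$, so $\langle jN\theta\rangle=j\langle N\theta\rangle$ eventually. Hence $\bar c_{jN}=1/(j\sqrt{\delta_N})\to c$, and $U^c$ is a limit point. So are $U^0$, by the first paragraph, and $U^\infty=U^{c_*}$. ∎

### 6.2 A quadratic terminal cost

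Let $G(r)=6(2r-1)^2$ and $T=10$, so that $\theta=\frac12$ and $c_*\ge\log480-4>2.17$. The toll tends to $0$ along odd $N$ and is infinite for even $N$.

*All players start in state $0$.* With $r=1$, equation (2.4) becomes $\varphi(y):=y+30y(2y^2-1)^2=1$ for $y=\sqrt s$. Since $\varphi'$ is quadratic in $y^2$, there are at most three roots in $(0,1)$. Sign changes locate them at

$$
s_1\in(0.001,\,0.0011),\qquad s_2\in(0.1,\,0.5),\qquad s_3\in(0.55,\,0.56).
$$

By (4.6), $\partial_yB$ has the sign of $1-\varphi$, so $s_2$ corresponds to a local minimum. We compute

$$
B(10,1,0)=\log30+2\sqrt2\log(1+\sqrt2)-4>1.89 .
$$

On the other hand, $10f\le30$, so for $y\ge x_*$,

$$
B(10,1,y)\le(1-y)\log\frac{30e}{1-y}<1.65 .
$$

For $c\le\frac13$ the penalty $c/\sqrt2$ is less than $0.24$. The unique maximizer in (2.5) is therefore $\sqrt{s_1}$ for $c\le\frac13$, and it is $\sqrt{s_3}$ for $c=\infty$.

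By Theorem 3.3, the fraction that stays converges in probability to $s_1$ along odd $N$ and to $s_3$ along even $N$. For the cost $G+e^{-N/3}$, it converges to $s_1$ along even $N$ as well.

*A bound for $N=500$.* Proposition 4.2 also applies at the population size used in [13]. Let $m=250$. For the cost $G$ we have $z_m\equiv0$. For the cost $G+\varepsilon$, with solution $\tilde z$, the inequality $A_m\ge B_{-1,m}$ gives

$$
\int_0^{10}\tilde z_m\,d\tau\ge\frac2{501}\Big(500\,\mathbb E\big[\log\big(30(1-J/m)^2\big)\big]+\log(5\varepsilon)\Big),
$$

where $\mathbb P(J=j)=h_j/x_{m-1}$ for $0\le j<m$.

We may take $J=\min\{j:x_j/x_{m-1}\ge\xi\}$ with $\xi$ uniform on $(0,1)$. Then (4.2) gives $2J-1\le(2m-1)\xi^2$, so $1-J/m\ge\frac{499}{500}(1-\xi^2)$. The expectation is therefore at least

$$
\log480-4+2\log\tfrac{499}{500}>2.169 .
$$

For $\varepsilon=10^{-300}$ the integral exceeds $1.5$. Thus, in this game with $501$ players, adding $10^{-300}$ to the terminal cost raises the time-averaged equilibrium exit rate at $r=\frac12$ from exactly $0$ to more than $0.15$.

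## References

1. A. Andersson, K. Andersson and P. Ljung. Convergence of fictitious play for fully coupled FBSDEs in finite-player stochastic differential games. arXiv:2607.08861, 2026.
2. A. Avila and S. Jitomirskaya. The Ten Martini Problem. *Ann. of Math.* 170, 2009.
3. E. Bayraktar and A. Cohen. Analysis of a finite state many player game using its master equation. *SIAM J. Control Optim.* 56, 2018.
4. E. Bayraktar and X. Zhang. On non-uniqueness in mean field games. *Proc. Amer. Math. Soc.* 148, 2020.
5. Ph. Bénilan and M. G. Crandall. Regularizing effects of homogeneous evolution equations. In *Contributions to Analysis and Geometry*, Johns Hopkins University Press, 1981.
6. P. Cardaliaguet and C. Rainer. An example of multiple mean field limits in ergodic differential games. *NoDEA* 27, 2020.
7. A. Cecchin, P. Dai Pra, M. Fischer and G. Pelino. On the convergence problem in mean field games: a two state model without uniqueness. *SIAM J. Control Optim.* 57, 2019.
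8. A. Cecchin and J. Dianetti. Convergence for linear quadratic potential mean field games. arXiv:2602.14842, 2026.
9. A. Cecchin and G. Pelino. Convergence, fluctuations and large deviations for finite state mean field games via the master equation. *Stochastic Process. Appl.* 129, 2019.
10. S. Daudin, J. Jackson and B. Seeger. A selection principle for submodular potential mean field games. arXiv:2612.15559, 2026.
11. D. A. Gomes, J. Mohr and R. R. Souza. Continuous time finite state mean field games. *Appl. Math. Optim.* 68, 2013.
12. G. M. Henkin and V. M. Polterovich. Schumpeterian dynamics as a non-linear wave theory. *J. Math. Econom.* 20, 1991.
13. F. Höfer, M. Laurière, H. M. Soner and Q. Yan. Iterative schemes for Markov perfect equilibria. arXiv:2507.20898, 2025.
14. E. Hopf. The partial differential equation $u_t+uu_x=\mu u_{xx}$. *Comm. Pure Appl. Math.* 3, 1950.
15. T. Y. Hou and P. G. LeFloch. Why nonconservative schemes converge to wrong solutions: error analysis. *Math. Comp.* 62, 1994.
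16. P. D. Lax. Hyperbolic systems of conservation laws II. *Comm. Pure Appl. Math.* 10, 1957.
17. D. Levi, O. Ragnisco and M. Bruschi. Continuous and discrete matrix Burgers' hierarchies. *Nuovo Cimento B* 74, 1983.
18. M. Nutz, J. San Martin and X. Tan. Convergence to the mean field game limit: a case study. *Ann. Appl. Probab.* 30, 2020.
19. M. Nutz and Y. Zhang. A mean field competition. *Math. Oper. Res.* 44, 2019.
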